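\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,booktabs}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\risk}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Distance that Governs Robust Estimation\\ for Complex Survey Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

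\begin{abstract}
For i.i.d.\ data, the Hellinger distance determines which distributions can be told apart. Under informative sampling with unequal probabilities it does not, even if the sample size is replaced by an effective sample size. We construct the distance that does. It is an explicit metric on densities, determined by the survey weights, the number of outliers and the confidence level. In finite samples, and with no bound on the weights, we show: (i) two convex hypotheses can be tested if and only if they are separated in this metric, up to universal constants; (ii) the metric satisfies an oracle inequality for models of finite dimension, and its modulus of continuity is the minimax error of every linear functional over every convex model; and (iii) at confidence levels polynomial in the sample size, one minimum distance estimator attains the optimal radius without knowing the design or the number of outliers. The lower bounds hold for all designs, and the upper bounds for Poisson and all negatively associated designs. As consequences, the optimal level of weight trimming does not depend on the response, designs are ranked by how well they estimate proportions, and the worst-case squared Hellinger error with $D$ parameters and $k$ outliers is the population share represented by the $D+k$ heaviest records.
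\end{abstract}

\section{Introduction}

Survey weights make robust estimation harder in two ways. A wrong response does more damage when it carries a large weight, and the part of the population with large weights is seen through very few records. Trimming the weights limits the damage, but causes bias when weights and responses are related.

Kepplinger and Vidyashankar \cite{KV} adapt the minimum Hellinger distance estimator (MHDE) of Beran \cite{Beran} to this setting, using a Horvitz--Thompson (HT) kernel density estimate. Their tail bounds assume that the largest weight is a bounded multiple of the average weight, and are expressed through Kish's effective sample size \cite{Kish}. Their influence analysis contaminates the superpopulation, so it does not involve the design. They end with the problem of choosing the best estimator for a given sampling strategy and a given expectation of contamination. Later simulations \cite{Wei} show that the ranking of divergences changes with the contamination.

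For i.i.d.\ data, such questions have a general answer. The Hellinger distance governs testing between convex sets. Tests then yield estimators \cite{LeCam,Birge83,Birge06,BBS} and the minimax rates of linear functionals \cite{DL,JN}. Contamination is treated in \cite{Huber,CGR,VPJ}.

We develop the corresponding theory for unequal probability sampling, and so solve the problem above in the minimax sense, up to constants. The design enters through a single curve $r(u)$, the margin of error for a proportion of size $u$. Two densities enter through a second curve $A(u)$, their largest discrepancy on a set of mass $u$. They can be told apart exactly when
\[
\int \frac{\dx\{A(u)^2\}}{r(u)^2}\ \gtrsim\ 1 .
\]
With equal weights and no outliers this is the Hellinger criterion. With unequal weights it can give different rates of convergence, even when Kish's design effect is close to one.

The closest result we know is by Ma et al.\ \cite{MZJW}. In the language of off-policy evaluation, they find the minimax risk for the mean of a bounded response under arbitrary known weights, with independent draws and no outliers. This corresponds to the single value $r(1)$. Trimmed and robust HT estimators of means are studied in \cite{Hulliger,MaWang}, and the effect of large weights on nonparametric regression in \cite{Dorn}. General limit theory for weighted estimators, with inclusion probabilities bounded below, is in \cite{HW}. For independent draws, Le Cam's theory expresses our testing problem as an infimum over all joint laws of weight and response with given marginals. Our contribution is to solve this problem explicitly, including outliers and dependent designs, and to show that the solution is a metric.

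Section~\ref{sec:method} defines the distance and the estimator. Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:examples} derives minimax rates from them. All proofs are in the appendices.

\subsection{Background}

A \emph{frame} is a standard Borel probability space $(\mathcal Z,s)$ of labels, with a weight function $w\colon\mathcal Z\to(0,\infty)$. The expected sample size is $n:=\int w^{-1}\dx s\in[1,\infty)$. In the main example $\mathcal Z=\{1,\dots,N\}$, $s$ is uniform, and $w(i)=1/(N\pi_i)$ for inclusion probabilities $\pi_i$. The effective sample size of \cite{KV} is then $\neff=1/\int w\dx s$.

Responses lie in a standard Borel space $\mathcal Y$ with a $\sigma$-finite reference measure. A \emph{population} is a law $P(\mathrm dy,\mathrm dz)=P_z(\mathrm dy)\,s(\mathrm dz)$. The target is the density $g$ of its $y$-marginal. A model $\F$ is a set of such densities. The relation between label and response is left unrestricted, so the design may be arbitrarily informative.

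\subsection{Notation}

Throughout, $k\ge0$ is the number of outliers, and $e^{-x}$ with $x\ge4$ is the permitted probability of failure. We write $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$, $f\vee g=\max(f,g)$ and $f\wedge g=\min(f,g)$. Integrals without a stated measure use the reference measure, and integrable functions are identified with measures. The symbol $\varphi^*$ denotes the nonincreasing rearrangement of $|\varphi|$ under the measure indicated, extended by zero. The constants $c$, $C$ and those in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

\section{Methodology}\label{sec:method}

\subsection{The design distance}

The population share represented, in expectation, by the $t$ heaviest records is
\begin{equation}\label{eq:Lambda}
\Lambda(t):=\max\Big\{\int\eta\dx s:\ 0\le\eta\le1,\ \int\frac{\eta}{w}\dx s\le t\Big\}.
\end{equation}
This is the upper Lorenz curve of the sampled weights. It is concave and nondecreasing, with $\Lambda(0)=0$. Put
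\[
\eps:=\Lambda(k+x),\qquad M:=\frac{\eps}{k+x},\qquad v:=w\wedge M .
\]
Thus $v$ is the weight trimmed at the average of the $k+x$ largest weights. With $v^*$ taken under $s$, define the \emph{resolution curve} $r$ by
\[
r(u)^2:=\eps^2+xW(u),\qquad W(u):=\int_0^uv^*(t)\dx t .
\]
Since $xM\le\eps$, we have $r(u)^2\le\eps^2+\eps u$.

For integrable $m\ge0$ and bounded $\varphi$ on $\mathcal Y$, let
\begin{equation}\label{eq:V}
V_m(\varphi):=\sup_\gamma\int\varphi(y)^2v(z)\dx\gamma
=\int_0^\infty(\varphi^*)^2v^*\dx u
=\int_0^\infty W\big(m\{\varphi^2>t\}\big)\dx t .
\end{equation}
Here $\gamma$ ranges over measures on $\mathcal Y\times\mathcal Z$ with marginals at most $m$ and $s$, and $\varphi^*$ is taken under $m$. The equalities are the Hardy--Littlewood rearrangement inequality, attained by the comonotone coupling, and the layer-cake formula. The \emph{design distance} between two densities is
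\begin{equation}\label{eq:rho}
\rho(f,g):=\sup\Big\{\int\varphi\,(f-g):\ \|\varphi\|_{f\vee g}\le1\Big\},
\quad
\|\varphi\|_m^2:=\eps^2\|\varphi\|_\infty^2+xV_m(\varphi).
\end{equation}
Let $a_{f,g}:=|f-g|/(f\vee g)$, with $0/0=0$. Let $a^*$ be its rearrangement under $f\vee g$, and put $A(u):=\int_0^ua^*$.

\begin{proposition}[Geometry of the design distance]\label{prop:rho}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\rho$ is a metric. The convex hull of a ball of radius $R$ lies in the concentric ball of radius $\sqrt2R$.
\item $\frac12\sqrt Q\le\rho(f,g)\le\sqrt Q$, where $Q:=\int_0^2r(u)^{-2}\dx\{A(u)^2\}$.
\item With $\rho=\rho(f,g)$ and $H=H(f,g)$,
\[
\frac{\|f-g\|_1}{r(1)}\le\rho\le\min\Big\{\frac{\|f-g\|_1}{\eps},\frac{4H}{r(1)}\Big\},
\qquad H^2\le\eps(\rho+\rho^2).
\]
\end{enumerate}
\end{proposition}

If $w\equiv1/n$, $k=0$ and $x\le n$, then $\eps=x/n$ and $r(1)^2=\eps^2+\eps$. Part (iii) then says that $\rho\gtrsim1$ if and only if $nH^2\gtrsim x$.

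\subsection{A minimum distance estimator}\label{sec:estimator}

The following estimator uses the reported responses $Y_i$ and weights $w_i$, but neither the frame nor $k$. It is a variance-penalized version of the minimum distance method of Yatracos \cite{Yatracos}. See \cite{CL} for related methods under Hellinger loss with i.i.d.\ data.

Fix a finite set $\N$ of candidate densities and an integer $J\ge0$. Let $\mathcal D:=\{0,2^{-J},\dots,\frac12,1\}$, and let $[a]$ denote $a\in[0,1]$ rounded down to $\mathcal D$. Define
\[
\Phi:=\big\{\sgn(f-f')\,\psi([a_{f,f'}]):\ f,f'\in\N,\ \psi\colon\mathcal D\to\mathcal D\text{ nondecreasing}\big\}.
\]
Let $\hat M$ be the smallest positive element of $\mathcal D$ that is exceeded by at most $7x$ reported weights, with $\hat M=1$ if there is none. Put
\[
\hat T(\varphi):=\sum_i(w_i\wedge\hat M)\varphi(Y_i),\qquad
\hat S(\varphi)^2:=x\sum_i(w_i\wedge\hat M)^2\varphi(Y_i)^2,
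\]
\begin{equation}\label{eq:est}
\hat f\in\argmin_{f\in\N}\ \max_{\varphi\in\Phi}\Big\{\Big|\hat T(\varphi)-\int\varphi f\Big|-6\hat S(\varphi)\Big\}.
\end{equation}

\subsection{A Note on Computation}

The curve $r$ is obtained by sorting the weights. Proposition~\ref{prop:rho}(ii) then gives $\rho$ within a factor of two by a one-dimensional integral. Since $|\Phi|\le4^{J+2}|\N|^2$, evaluating \eqref{eq:est} with $J=\lceil\log_2n\rceil$ takes a number of quadratures polynomial in $n$ and $|\N|$. A grid $\N$ grows exponentially with the number of parameters, so enumeration is suitable only for small models.

\section{Theory}\label{sec:theory}

We use three assumptions.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} (Sampling). The design draws a finite list of labels $Z_i$, whose law does not depend on $P$, with $\E\sum_i\1\{Z_i\in B\}=\int_Bw^{-1}\dx s$. Given the labels, the responses $Y_i\sim P_{Z_i}$ are independent, and $w_i=w(Z_i)$. We write $\mu(t):=\int(t/w)\dx P=\E\sum_it(Y_i,Z_i)$.
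\item\label{A2} (Design concentration). For every $P$ and every measurable $t$ with $|t|\le\frac12$,
\[
\E\exp\Big\{\sum_it(Y_i,Z_i)\Big\}\le\exp\{\mu(t)+2\mu(t^2)\}.
\]
\item\label{A3} (Contamination). A possibly randomized adversary, who knows $P$ and the sample, replaces the responses and weights of at most $k$ records by arbitrary responses and positive weights.
\end{enumerate}

Assumptions \ref{A1} and \ref{A3} hold throughout. Assumption \ref{A2} is needed only for upper bounds, and the adversaries in our lower bounds never change a weight.

By Lemma~\ref{lem:designs}, \ref{A2} holds for Poisson sampling from an i.i.d.\ superpopulation, for sampling with replacement, and for every negatively associated design on a finite frame. The last class includes stratified simple random sampling \cite{JP} and rejective, Sampford and pivotal sampling \cite{BJ}.

All guarantees are uniform over the adversary and over the populations with the stated marginal density. We write
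\[
T(\varphi):=\sum_i(w_i\wedge M)\,\varphi(Y_i)
\]
for the trimmed HT statistic of the reported data.

\subsection{Testing}

\begin{theorem}[The design distance governs testing]\label{thm:test}
Let $\F_0,\F_1$ be nonempty convex sets of densities, and let $R:=\inf\{\rho(f,g):f\in\F_0,\ g\in\F_1\}$.
\begin{enumerate}[label=(\alph*)]
\item If \ref{A2} holds and $R>8$, a test that thresholds $T(\varphi)$, for a suitable bounded $\varphi$, has both error probabilities at most $\exp\{-x(R-8)/4\}$. In particular, both are at most $e^{-x}$ if $R\ge12$.
\item Under any design, if $\rho(f,g)\le1/300$ for some $f\in\F_0$ and $g\in\F_1$, then every test has worst-case error probability greater than $e^{-x}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The trimming level $M$ is the same for all hypotheses. Part (b) allows the analyst to know the design and all auxiliary variables on the frame. Hence calibration, post-stratification and balancing can improve the worst-case separation in $\rho$ by at most a constant factor.
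\end{remark}

\subsection{Estimation of the density}

For a pseudometric loss $\ell$, let $\risk$ be the infimum of all $\delta$ such that some estimator has loss at most $\delta$ with probability at least $1-e^{-x}$, for every $g\in\F$. Define the modulus
\[
\omega(R):=\sup\{\ell(f,g):\ f,g\in\F,\ \rho(f,g)\le R\}.
\]
We say that $\F$ has \emph{$\rho$-dimension at most $D$} if it has a subset $\N$ with two properties. Every element of $\F$ is within $\rho$-distance $1$ of a point of $\N$, and every ball of radius $R\ge2$ centered in $\N$ contains at most $R^D$ points of $\N$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Assume \ref{A2}, and let $\F$ have $\rho$-dimension at most $x$. There is an $\F$-valued estimator such that, for every density $g$,
\[
\Pr\Big\{\rho(g,\hat f)\le7\inf_{f\in\F}\rho(g,f)+129\Big\}\ge1-e^{-x}.
\]
Consequently $\frac12\omega(1/300)\le\risk\le\omega(129)$ for every loss $\ell$. The lower bound holds for every model and every design.
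\end{theorem}

A model of dimension $D>x$ is handled by raising $x$ to $D$. By Proposition~\ref{prop:rho}(iii), a model with an $L^1$-net of radius $1/n$ and size $n^p$ has $\rho$-dimension at most $p\log_2n$ under every design. The parametric examples in Section~\ref{sec:examples} have bounded dimension.

\subsection{Linear functionals}

For means, proportions and other linear functionals, no condition on the dimension is needed.

\begin{theorem}[Minimax error of linear functionals]\label{thm:linear}
Assume \ref{A2}. Let $\F$ be convex, let $\Psi\colon\F\to\R$ be affine, and let the loss be the absolute error in $\Psi$. Then
\[
\omega(1)/850\le\risk\le11\,\omega(1).
\]
If $\omega(1)<\infty$, the upper bound is attained by $T(\varphi)+c_0$ for some bounded function $\varphi$ and some constant $c_0$.
\end{theorem}

\begin{remark}[Multistage designs]
Let the labels be primary sampling units, $s$ their population shares, and $w=s/\pi$. Suppose that the sampled units independently report random probability measures $G_i$ with means $P_{Z_i}$, and that $k$ whole units may be corrupted. Theorems~\ref{thm:test}, \ref{thm:oracle} and \ref{thm:linear} remain true with $\int\varphi\dx G_i$ in place of $\varphi(Y_i)$. Indeed, Jensen's inequality preserves the exponential moment bound in Lemma~\ref{lem:dev}, and point masses $G_i$ give the lower bounds.
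\end{remark}

\subsection{Adaptation}

Public-use files contain the sampled weights but not the frame, and $k$ is rarely known. If $x$ is at least of order $\log n$, neither is needed.

\begin{theorem}[One estimator for all designs and contamination levels]\label{thm:adapt}
Let $x\ge2\log|\N|+2J+6$, and let $\hat f$ be the estimator \eqref{eq:est}. Consider any design satisfying \ref{A2} with $n\le2^J$, and any $k$. Suppose that at most $x$ of the $k$ altered records have an altered weight. If $\min_{f\in\N}\|g-f\|_1\le\Lambda(k+x)$, then
\[
\Pr\{\rho(g,\hat f)\le C\}\ge1-e^{-x}.
\]
\end{theorem}

The condition on $g$ holds on all of $\F$ if $\N\subset\F$ is an $L^1$-net of radius $2^{-J}$. The loss of $\hat f$ is then at most $\omega(C)$ for every $\ell$. An estimator that knows the design and $k$ cannot do better than $\frac12\omega(1/300)$.

\section{Minimax Rates}\label{sec:examples}

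In this section \ref{A2} holds, and the responses lie in a Euclidean space with Lebesgue measure.

\subsection{Comparison of designs}

\begin{corollary}[Proportions rank designs]\label{cor:prop}
The minimax error for the probability of a fixed cube, known to be at most $u\le\frac12$, is $\risk(u)\asymp\min\{u,r(u)\}$. If two designs satisfy $\risk_1(u)\le K\risk_2(u)$ for all such $u$ and some $K\ge1$, then $\rho_2\le CK^2\rho_1$ for all pairs of densities.
\end{corollary}

A design that matches another for proportions therefore matches it for every problem covered by Section~\ref{sec:theory}.

\subsection{The worst-case Hellinger error}

Say that $\F$ has \emph{Hellinger dimension at most $D$} if, for every $\delta>0$, it has dimension at most $D$ in the metric $H/\delta$.

\begin{corollary}[The Lorenz curve replaces $D/n$]\label{cor:lorenz}
If $\F$ has Hellinger dimension at most $D$, where $D\ge1$, there is an estimator such that, for every $g$,
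\[
H^2(g,\hat f)\le C\Big\{\inf_{f\in\F}H^2(g,f)+\Lambda(D+k+x)\Big\}
\]
with probability at least $1-e^{-x}$. Conversely, for every design and all $D,k,x$, there is such a model with $\risk^2\ge c\,\Lambda(D+k+x)$ under Hellinger loss.
\end{corollary}

\subsection{Four models}

\begin{corollary}\label{cor:models}
The following rates hold with constants that depend on the model, but not on the design, $k$ or $x$.
\begin{enumerate}[label=(\alph*)]
\item (Regular models). Let $\Theta\subset\R^p$ be compact and convex with nonempty interior. Suppose that $\|f_\theta-f_{\theta'}\|_1$ and $H(f_\theta,f_{\theta'})$ are both comparable to $\|\theta-\theta'\|$. For estimating $\theta$, $\risk\asymp r(1)$.
\item (Gamma threshold). Let $f_\theta=f_0(\cdot-\theta)$ for $\theta\in[0,1]$, where $f_0$ is the Gamma density with shape $\alpha>1$ and unit scale. For estimating $\theta$,
\[
\risk\asymp\Big(\int_0^1\frac{u^{1-2/\alpha}}{r(u)^2}\dx u\Big)^{-1/2}.
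\]
\item (Density at a point). Let $\F$ consist of the densities on $[-\frac12,\frac12]^d$ with $\beta$-H\"older norm at most $2$. For estimating $g(0)$, $\risk\asymp h^\beta$, where $h^{\beta+d}=r(h^d)$ if $r(1)\le1$, and $h=1$ otherwise.
\item (Population mean). Let $\F=\{f:\int_\R y^2f\le1\}$. For estimating the mean, $\risk\asymp\sqrt{\Lambda(k+x)}$.
\end{enumerate}
\end{corollary}

As an illustration, let $s$ be uniform on $(0,1)$ and let the inclusion probability be proportional to $z^\tau$, where $0<\tau<1$. Then $\neff=(1-\tau^2)n$ and $\Lambda(t)=(t/n)^{1/(1+\tau)}$ for $t\le n$. For fixed $k$ and $x$, we have $r(u)^2\asymp n^{-2/(1+\tau)}+u^{1-\tau}/n$ on $(0,1]$. Table~\ref{tab:rates} lists the resulting rates. Although $\neff\asymp n$, only the first row keeps its i.i.d.\ rate.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Problem & Equal weights & Inclusion probability $\propto z^\tau$\\
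\midrule
Regular parameter & $n^{-1/2}$ & $n^{-1/2}$\\
Worst-case $H^2$, dimension $D\le n$ & $D/n$ & $(D/n)^{1/(1+\tau)}$\\
Gamma threshold, $\alpha(1+\tau)<2$ & $n^{-1/\alpha}$ & $n^{-1/(\alpha(1+\tau))}$\\
Gamma threshold, $\alpha(1+\tau)=2$ & $n^{-1/\alpha}$ & $(n\log n)^{-1/2}$\\
Density at a point & $n^{-\beta/(2\beta+d)}$ & $n^{-\beta/(2\beta+(1+\tau)d)}$\\
Mean, bounded second moment & $n^{-1/2}$ & $n^{-1/(2+2\tau)}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for fixed $k$ and $x$. The rates for equal weights are classical.}
\label{tab:rates}
\end{table}

\begin{remark}[Efficiency]
In a regular model, let $\hat\theta$ attain the radius $Cr(1)$. Let $\tilde\theta$ be any estimator that is $\sqrt n$-consistent on clean samples, for example an efficient one. Report $\tilde\theta$ if $\|\tilde\theta-\hat\theta\|\le2Cr(1)$, and $\hat\theta$ otherwise. This rule attains the radius $3Cr(1)$ under contamination. By Lemma~\ref{lem:basic}(a), $r(1)^2\ge\min\{1,x/(2n)\}$. Hence, if $n,x\to\infty$, the rule equals $\tilde\theta$ on clean samples with probability tending to one, and has the same limit law.
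\end{remark}

\section{Discussion}

Under informative sampling, the appropriate divergence depends on the design. Up to constants it is the metric $\rho$, which lies between rescaled total variation and rescaled Hellinger distance. Optimal procedures trim the weights at a level set by $k+x$ and then transform the response according to the model. An effective sample size describes only the endpoint $r(1)$ of the resolution curve. This suffices for regular models, but not for problems whose information is concentrated on sets of small probability.

The results have three limitations. The constants are not sharp. The rates are worst cases over the relation between weight and response, and knowledge of that relation can improve them. Finally, when the dimension of a model greatly exceeds $x$, our bounds for density estimation match in the worst case over models (Corollary~\ref{cor:lorenz}), but need not match for each model.

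\begin{appendices}

\section{Proofs for the Design Distance}

\subsection{Technical Lemmas}

\begin{lemma}[Elementary properties]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $s(w>M)\le\eps$, $\ \eps\ge\min\{1,(k+x)/n\}$, and $r(1)^2\ge\min\{1,x/(2n)\}$.
\item $V_m(\varphi)$ is nondecreasing, concave and subadditive in $m$. It is convex and weak$^*$ lower semicontinuous in $\varphi\in L^\infty$. Moreover, $|V_m(\varphi)-V_{m'}(\varphi)|\le M\int\varphi^2|m-m'|$.
\item If $0\le m'\le m$ and $u=\int m'>0$, then $\|\varphi\|_m^2\ge r(u)^2u^{-1}\int\varphi^2m'$.
\item Raising $x$ to $x'$ multiplies $r$ and $\|\cdot\|_m$ by at most $x'/x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $B=\{w>M\}$ has $s(B)>\eps$. The function $\eta=\eps\1_B/s(B)$ satisfies $\int\eta/w\dx s<\eps/M=k+x$. A slightly larger multiple of it is feasible in \eqref{eq:Lambda}, a contradiction. A constant $\eta$ gives the second claim. If $\eps<1$, it follows that $M\ge1/n$. Then $\int v^{-1}\dx s\le2n$, and $W(1)=\int v\dx s\ge1/(2n)$ by Jensen's inequality.

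(b) The statements about $m$ follow from the last expression in \eqref{eq:V}, since $W$ is nondecreasing, concave and $M$-Lipschitz with $W(0)=0$. The first expression is a supremum of maps $\varphi\mapsto\int\varphi^2\sigma$ with $0\le\sigma\in L^1$. Each of these is the supremum, over bounded $\psi$, of the weak$^*$ continuous affine maps $\int(2\varphi\psi-\psi^2)\sigma$.

(c) Choose $0\le\eta\le1$ with $\int\eta\dx s=u\wedge1$ and $\int\eta v\dx s=W(u)$. Use $\gamma=(m'/u)\otimes\eta s$ in \eqref{eq:V}, together with $\|\varphi\|_\infty^2\ge u^{-1}\int\varphi^2m'$.

(d) By concavity of $\Lambda$, $\eps$ grows by at most $x'/x$, and $M$ does not increase.
\end{proof}

The next lemma is a form of Sawyer's duality principle for Lorentz spaces \cite{Sawyer}. We include the proof.

\begin{lemma}[Duality]\label{lem:dual}
Let $m\ge0$ have mass at most $2$. Let $a\ge0$ be bounded, with rearrangement $a^*$ under $m$. Put $A(u)=\int_0^ua^*$ and $Q=\int_0^22Aa^*/r^2$. Then $\int|\varphi|am\le\sqrt Q\,\|\varphi\|_m$ for all bounded $\varphi$. Moreover, some $\varphi\ge0$, a nondecreasing function of $a$, has $\|\varphi\|_m\le1$ and $\int\varphi am=\frac12\sqrt Q$.
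\end{lemma}

\begin{proof}
We may assume $Q>0$. Let $\nu=\eps^2\delta_0+xv^*\dx u$, so that $\nu[0,u]=r(u)^2$. Then $\int(\varphi^*)^2\dx\nu\le\|\varphi\|_m^2$, where $\varphi^*(0)$ is the essential supremum under $m$. Put $\varphi_0(u)=\int_u^2a^*/r^2$. Since $\varphi_0(u)^2=\int_u^22\varphi_0a^*/r^2$, Fubini's theorem gives
\[
\int\varphi_0^2\dx\nu=2\int_0^2\varphi_0a^*=Q .
\]
By monotonicity, $\varphi^*(u)\le r(u)^{-2}\int_{[0,u]}\varphi^*\dx\nu$. Hence
\[
\int|\varphi|am\le\int_0^2\varphi^*a^*\le\int\varphi^*\varphi_0\dx\nu\le\sqrt Q\,\|\varphi\|_m .
\]

For the second claim, average $\varphi_0$ over each maximal interval of $(0,\int m)$ on which $a^*$ is constant. The result is $\psi(a^*)$ for a nondecreasing $\psi$ with values in $[0,\varphi_0(0)]$. Averaging preserves $\int\varphi_0a^*$. It does not increase $\int\varphi_0^2v^*$, by Jensen's inequality and Chebyshev's inequality for the two nonincreasing functions $\varphi_0^2$ and $v^*$. Take $\varphi=\psi(a)/\sqrt Q$.
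\end{proof}

\begin{lemma}[Designs satisfying \ref{A2}]\label{lem:designs}
Assumption \ref{A2} holds for sampling with replacement, for Poisson sampling of $N$ i.i.d.\ units with probabilities $\pi(z)=1/(Nw(z))$, and for designs on a finite frame with negatively associated inclusion indicators $\delta_i$.
\end{lemma}

\begin{proof}
We use $e^u\le1+u+u^2$ for $|u|\le1$. In the first two cases, independence bounds the expectation by $\exp\{\mu(e^t-1)\}$.

In the third case the expectation is $\E\prod_im_i^{\delta_i}$, where $m_i=\int e^{t(y,i)}P_i(\mathrm dy)$. Separate the indices with $m_i\ge1$ from the others by the Cauchy--Schwarz inequality. Within each group the factors are monotone in the same direction, so negative association gives the bound
\[
\prod_i\{1+\pi_i(m_i^2-1)\}^{1/2}\le\exp\{\tfrac12\mu(e^{2t}-1)\}\le\exp\{\mu(t)+2\mu(t^2)\}.\qedhere
\]
\end{proof}

\begin{lemma}[Deviation of the trimmed statistic]\label{lem:dev}
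Assume \ref{A2}, and let the population have density $g$. If $|\varphi|\le1/\eps$ everywhere and $\xi>0$, then for each choice of sign,
\[
\Pr\Big\{\pm\Big(T(\varphi)-\int\varphi g\Big)\ge xV_g(\varphi)+3+\xi\Big\}\le e^{-x\xi/2}.
\]
\end{lemma}

\begin{proof}
Let $T_0$ be the statistic on the clean data. Then $|T-T_0|\le2kM/\eps\le2$ and $|\E T_0-\int\varphi g|\le s(w>M)/\eps\le1$. The function $t=\pm\frac x2(w\wedge M)\varphi$ satisfies $|t|\le\frac12$ and
\[
\mu(t^2)\le\frac{x^2}4\int v\varphi^2\dx P\le\frac{x^2}4V_g(\varphi).
\]
Assumption \ref{A2} and Markov's inequality give $\Pr\{\pm(T_0-\E T_0)\ge xV_g(\varphi)+\xi\}\le e^{-x\xi/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rho}}

The norm $\|\varphi\|_m$ depends only on $|\varphi|$. So $\rho(f,g)$ is also the supremum of $\int\varphi|f-g|$ over $\varphi\ge0$ in the unit ball. Part (ii) is therefore Lemma~\ref{lem:dual}.

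\paragraph*{Part (iii).}
The first inequality follows by taking $\varphi\equiv1$. The bound $\rho\le\|f-g\|_1/\eps$ follows from $\|\varphi\|_\infty\le1/\eps$. Let $m=f\vee g$ and $\chi=\int(f-g)^2/m$, so that $2H^2\le\chi\le8H^2$. Lemma~\ref{lem:basic}(c) with $m'=m$ and the Cauchy--Schwarz inequality give $\rho\le\sqrt{2\chi}/r(1)\le4H/r(1)$. Taking $\varphi=a_{f,g}$ gives $\chi\le\rho\sqrt{\eps^2+\eps\chi}$. Considering $\chi\le\eps$ and $\chi>\eps$ separately, we obtain $\chi\le2\eps(\rho+\rho^2)$.

\paragraph*{Part (i).}
Symmetry is clear, and positivity follows from (iii). For densities $f,g,h$, let $\zeta=\min\{1,(f\vee h)/g\}$, with $\zeta=1$ where $g=0$. Then
\[
\zeta(f\vee g)\le f\vee h,\qquad\zeta(g\vee h)\le f\vee h,\qquad|f-h|\le\zeta|f-g|+\zeta|g-h| .
\]
The last inequality is clear if $\zeta=1$. Otherwise we may assume $f\le h<g$, and then $\zeta(g-f)=h-hf/g\ge h-f$.

If $\gamma$ is admissible in \eqref{eq:V} for $f\vee g$, then $\zeta\gamma$ is admissible for $f\vee h$. As $\zeta^2\le\zeta$, this gives $\|\zeta\varphi\|_{f\vee g}\le\|\varphi\|_{f\vee h}$, and likewise for $g\vee h$. Multiplying the last displayed inequality by $\varphi\ge0$ and integrating proves the triangle inequality.

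Finally, let $g=\sum_j\lambda_jg_j$ be a convex combination with $\rho(f,g_j)\le R$, and let $\|\varphi\|_{f\vee g}\le1$. By subadditivity and concavity of $V$,
\[
\int\varphi(f-g)\le R\sum_j\lambda_j\sqrt{1+xV_{g_j}(\varphi)}\le R\sqrt{1+xV_g(\varphi)}\le\sqrt2R.\tag*{\qed}
\]

\section{Proof of the Testing Theorem}

We use the following minimax theorem \cite{Fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $X'$ be a convex set. If $G\colon X\times X'\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_{X'}G=\inf_{X'}\max_XG$. We always take $X=\{\varphi:\|\varphi\|_\infty\le1/\eps\}$ with the weak$^*$ topology, and choose versions of $\varphi$ that obey the bound everywhere. Lemma~\ref{lem:basic}(b) verifies the hypotheses in each application.

\subsection{The upper bound}

Put
\begin{equation}\label{eq:G}
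G(\varphi;f,g):=\int\varphi(g-f)-xV_f(\varphi)-xV_g(\varphi).
\end{equation}
By \eqref{eq:rho}, $\max_XG(\cdot\,;f,g)\ge\rho(f,g)-2$. The minimax theorem gives a single $\varphi\in X$ with $G(\varphi;f,g)\ge R-2$ on $\F_0\times\F_1$. Let $t_0=\sup_{f\in\F_0}\{\int\varphi f+xV_f(\varphi)\}$. Then $\int\varphi g-xV_g(\varphi)\ge t_0+R-2$ for all $g\in\F_1$. Reject $\F_0$ when $T(\varphi)\ge t_0+R/2-1$. Lemma~\ref{lem:dev} with $\xi=R/2-4$ bounds both errors.\qed

\subsection{The lower bound}

Here $c=1/300$, $\Delta=f-g$, $m=f\vee g$ and $\rho(f,g)\le c$. We split $\Delta$ into a part that can be placed on the heaviest records and a part that is hidden by sampling noise.

\paragraph*{A least favorable coupling.}
For $\varphi\in X$ we have $\int\varphi\Delta\le c\|\varphi\|_m\le c+cxV_m(\varphi)$. Apply the minimax theorem to $\int\varphi\Delta-cx\int\varphi^2v\dx\gamma$. It yields a measure $\gamma$, with marginals at most $m$ and $s$, such that
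\begin{equation}\label{eq:lf}
\int\varphi\Delta-cx\int\varphi^2\sigma\le2c\qquad\text{for all }\varphi\in X .
\end{equation}
Here $\sigma\le Mm$ is the density of the $y$-marginal of $v\gamma$. Let $E=\{|\Delta|>2cx\sigma/\eps\}$. In \eqref{eq:lf}, take $\varphi=\sgn(\Delta)/\eps$ on $E$ and $\varphi=\Delta/(2cx\sigma)$ on $E^c$. The integrand is at least $|\Delta|/(2\eps)$ on $E$ and equals $\Delta^2/(4cx\sigma)$ on $E^c$. Hence
\begin{equation}\label{eq:split}
\int_E|\Delta|\le4c\eps,\qquad\int_{E^c}\frac{\Delta^2}{\sigma}\le8c^2x .
\end{equation}

From now on, restrict $\gamma$ to $E^c\times\mathcal Z$. On $E^c$ we have $|\Delta|\le2cm$, so the $y$-marginal of $\gamma$ is at most $2(f\wedge g)$. Define $b(y,z)=\Delta(y)v(z)/\sigma(y)$ for $y\in E^c$. Then $|b|\le2c$, and $b\gamma$ has $y$-marginal $\Delta\1_{E^c}$. Let $\bar bs$ be its $z$-marginal. Then $|\bar b|\le2c$. By the Cauchy--Schwarz inequality and $v\le w$,
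\begin{equation}\label{eq:energy}
\int\frac{\bar b^2}{w}\dx s\le\int\frac{b^2}{w}\dx\gamma\le\int_{E^c}\frac{\Delta^2}{\sigma}\le8c^2x .
\end{equation}

\paragraph*{Two populations.}
By Proposition~\ref{prop:rho}(iii), $\|\Delta\|_1\le\sqrt2c$. So the density $q=(f\wedge g)/\int(f\wedge g)$ satisfies $q\le2(f\wedge g)$. Put
\[
\kappa=\int_E\Delta=-\int\bar b\dx s,\qquad\Delta_1=\Delta\1_E-\kappa q,\qquad\Delta_2=b\gamma-q\otimes\bar bs .
\]
By \eqref{eq:split}, $|\kappa|\le4c\eps$ and $\int\Delta_1^+=\int\Delta_1^-\le4c\eps$. The signed measure $\Delta_2$ has $y$-marginal $\Delta-\Delta_1$ and $z$-marginal zero.

Let $\eta$ attain the maximum in \eqref{eq:Lambda} for $t=k+x$, so that $\int\eta\dx s=\eps$. Define
\[
U^\pm=\Delta_1^\pm\otimes(\eta s/\eps),\qquad B=\tfrac18(\gamma+q\otimes s).
\]
Then $|\Delta_2|\le16cB$. The measures $U^+$ and $U^-$ have the same $z$-marginal $ps$, where
\begin{equation}\label{eq:marks}
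p\le4c,\qquad\int\frac pw\dx s\le4c(k+x).
\end{equation}
The $y$-marginal of $U^-+B$ is at most $\Delta^-+(8c+\frac12)(f\wedge g)\le g$, and its $z$-marginal is at most $(4c+\frac14)s$. The two deficits have the same positive total mass. Adding their product, divided by this mass, to $B$ gives a measure $B'\ge B$ such that
\[
P^g:=U^-+B'
\]
has marginals $g$ and $s$. The measure
\[
P^f:=U^++B'+\Delta_2
\]
is nonnegative and has marginals $f$ and $s$. Thus both are populations.

Write $\Delta_2=\lambda B'$ and $B'=B'_z(\mathrm dy)\,s(\mathrm dz)$. Then $|\lambda|\le16c$, $B'_z$ has mass $1-p(z)$, and $\int\lambda\dx B'_z=0$ for almost every $z$. Put $\chi(z)=\int\lambda^2\dx B'_z$. Using $B'\ge B$, the subadditivity of $(a,a')\mapsto a^2/a'$, and \eqref{eq:energy}, we get
\begin{equation}\label{eq:chi}
\int\frac{\chi}{w}\dx s\le8\int\frac{b^2}{w}\dx\gamma+8\int\frac{\bar b^2}{w}\dx s\le128c^2x .
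\end{equation}

\paragraph*{The adversary.}
Call a record \emph{marked} if its response comes from the component $U^\pm$. The adversary draws the marks from their conditional law given the sample. If there are at most $k$ marks, it replaces each marked response by one fixed value. Under both populations, the marks are independent Bernoulli variables with means $p(Z_i)$, given the labels.

By \ref{A1}, \eqref{eq:marks}, \eqref{eq:chi} and Markov's inequality, with probability at least $\frac12$ the labels satisfy
\[
\sum_ip(Z_i)\le16c(k+x),\qquad\sum_i\chi(Z_i)\le512c^2x .
\]
Fix such labels. If $k\ge x$, Markov's inequality shows that there are at most $k$ marks with probability at least $\frac12$. If $k<x$, there are no marks with probability $\prod_i(1-p(Z_i))\ge e^{-64cx}$.

Now also fix a set of at most $k$ marks. The two laws of the reported data differ only in the unmarked responses. These are independent, with laws $B'_{Z_i}/(1-p(Z_i))$ and $(1+\lambda)B'_{Z_i}/(1-p(Z_i))$ respectively. Since $-\log(1+\lambda)\le-\lambda+\lambda^2$, the Kullback--Leibler divergence is at most $2\sum_i\chi(Z_i)\le1024c^2x$.

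The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma~2.6]{Tsybakov}. The labels and marks have the same joint law under both populations. Averaging over them, the errors sum to at least
\[
\tfrac18\exp\{-(64c+1024c^2)x\}\ge\tfrac18e^{-x/4}>2e^{-x},
\]
where the last step uses $x\ge4$.\qed

\section{Proofs of the Estimation Theorems}

\subsection{Proof of Theorem~\ref{thm:oracle}}

We use Birg\'e's selection rule \cite{Birge06}. The net $\N$ is finite, because $\rho\le2/\eps$. For each unordered pair $f,f'\in\N$ with $\varrho=\rho(f,f')\ge32$, consider the convex hulls of the balls of radius $\varrho/6$ around $f$ and $f'$, in the set of all densities. By Proposition~\ref{prop:rho}(i), they are at distance at least $\varrho/2$. Theorem~\ref{thm:test}(a) gives a test between them with errors at most $e^{-x\varrho/16}$.

Let $d(f)$ be the largest distance from $f$ to a point that wins its test against $f$, with $d(f)=0$ if there is none. Let $\hat f$ minimize $d$ over $\N$.

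Let $f_0\in\N$ be nearest to $g$, and put $R=\max\{6\rho(g,f_0),128\}$. In every test of $f_0$ against a point at distance more than $R$, the density $g$ lies in the ball around $f_0$. Summing over dyadic shells gives
\[
\Pr\{d(f_0)>R\}\le\sum_{j\ge0}(2^{j+1}R)^xe^{-x2^jR/16}\le\sum_{j\ge0}e^{-(2+j)x}\le e^{-x}.
\]
If $d(f_0)\le R$, then also $d(\hat f)\le R$. Either $\rho(\hat f,f_0)<32$ or one of these two points wins against the other, so $\rho(\hat f,f_0)\le R$. The triangle inequality and $\rho(g,f_0)\le\inf_\F\rho(g,\cdot)+1$ give the oracle inequality, and hence $\risk\le\omega(129)$.

An estimator with radius less than $\ell(f,g)/2$ yields a test between $f$ and $g$ with both errors at most $e^{-x}$. Theorem~\ref{thm:test}(b) therefore gives $\risk\ge\frac12\omega(1/300)$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

For $f,g\in\F$ and $0<t\le1$, let $f_\pm=\frac12(f+g)\pm\frac t2(f-g)\in\F$. Since $f_+\vee f_-\ge\frac12(f\vee g)$, we have $\rho(f_+,f_-)\le\sqrt2\,t\rho(f,g)$. The difference in $\Psi$ is multiplied by $t$. Therefore
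\[
\omega(1/300)\ge\frac{\omega(1)}{300\sqrt2},\qquad|\Psi(f)-\Psi(g)|\le\omega(1)\max\{1,\sqrt2\rho(f,g)\}.
\]
The first inequality and the lower bound of Theorem~\ref{thm:oracle} give $\risk\ge\omega(1)/850$.

For the upper bound we use a saddle point, as in \cite{JN}. Let $\kappa=\sqrt2\,\omega(1)<\infty$, and let $G$ be as in \eqref{eq:G}. The second inequality gives
\[
\max_{\varphi\in X}\{\kappa G(\varphi;f,g)-\Psi(g)+\Psi(f)\}\ge-3\kappa\qquad\text{for all }f,g\in\F .
\]
By the minimax theorem, a single $\varphi$ satisfies this for all pairs. That is, $S_++S_-\le3\kappa$, where
\[
S_\pm=\sup_{f\in\F}\Big\{\pm\Big(\kappa\int\varphi f-\Psi(f)\Big)+\kappa xV_f(\varphi)\Big\}.
\]
Take $\hat\Psi=T(\kappa\varphi)+(S_--S_+)/2$. By Lemma~\ref{lem:dev} with $\xi=3$,
\[
|\hat\Psi-\Psi(g)|\le\tfrac12(S_++S_-)+6\kappa\le11\,\omega(1),
\]
except with probability at most $2e^{-3x/2}\le e^{-x}$.\qed

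\subsection{Proof of Theorem~\ref{thm:adapt}}

If $x\ge n$, then $\eps=1$ and $\rho\le2$. So assume $x<n$. Then $\eps\ge4\cdot2^{-J}$, and $M_0:=\Lambda(x)/x$ lies in $[2^{-J},\frac14]$.

\paragraph*{A good event.}
Let $\Sigma t$ denote the sum of $t$ over the clean records. For $|t|\le1$ and $0<\lambda\le\frac12$, \ref{A2} gives $\Pr\{\pm(\Sigma t-\mu(t))>2\lambda\mu(t^2)+2x/\lambda\}\le e^{-2x}$. Optimizing $\lambda$ gives \eqref{eq:b1} below, and $\lambda=\frac14,\frac12$ give \eqref{eq:b2}:
\begin{align}
|\Sigma t-\mu(t)|&\le4\sqrt{x\mu(t^2)}+8x&&(|t|\le1),\label{eq:b1}\\
\tfrac12\mu(t)-8x\le\Sigma t&\le2\mu(t)+4x&&(0\le t\le1).\label{eq:b2}
\end{align}
Each line fails with probability at most $2e^{-2x}$.

For each positive $L\in\mathcal D$ and each $\varphi\in\Phi$, apply \eqref{eq:b1} to $(w\wedge L)\varphi/L$ and \eqref{eq:b2} to its square. Also apply \eqref{eq:b2} to $\1\{w>L\}$ and to $(w\wedge L-M)^+/L$. The total failure probability is at most $8(J+1)4^{J+2}|\N|^2e^{-2x}\le e^{-x}$. We work on the complementary event.

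\paragraph*{The trimming level.}
Let $L$ be the element of $\mathcal D$ in $[M_0,2M_0)$. Lemma~\ref{lem:basic}(a) with $k=0$ gives $\mu(w>L)\le\Lambda(x)/M_0=x$. So at most $6x$ clean weights, and at most $7x$ reported weights, exceed $L$. Thus $\hat M\le L$.

Conversely, at most $8x$ clean weights exceed $\hat M$, so $\mu(w>\hat M)\le32x$. We conclude that
\begin{equation}\label{eq:cap}
x\hat M\le2\eps,\qquad s(w>\hat M)\le\Lambda(32x)\le32\eps .
\end{equation}

\paragraph*{The effect of the outliers.}
Write $\hat v=w\wedge\hat M$. The total trimmed weight of any $k$ clean records is at most
\[
kM+\Sigma(\hat v-M)^+\le\eps+2s(w>M)+4x\hat M\le11\eps .
\]
Their replacements have total trimmed weight at most $11\eps+x\hat M\le13\eps$. Hence contamination changes $\hat T(\varphi)$ by at most $24\eps$ and $\hat S(\varphi)^2$ by at most $26\eps^2$.

Let $\sigma^2=x\mu(\hat v^2\varphi^2)$. By \eqref{eq:b2} and \eqref{eq:cap},
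\[
\sigma\le\sqrt2\,\hat S(\varphi)+C\eps,\qquad\hat S(\varphi)\le\sqrt2\,\sigma+C\eps .
\]
Since $\hat v\le v$ on $\{w\le M\}$, we also have $\sigma^2\le xV_g(\varphi)+x\hat Ms(w>M)\le xV_g(\varphi)+2\eps^2$. Together with \eqref{eq:b1} and \eqref{eq:cap}, this gives, for all $\varphi\in\Phi$,
\[
\Big|\hat T(\varphi)-\int\varphi g\Big|\le4\sigma+C\eps\le6\hat S(\varphi)+C\eps,
\qquad\hat S(\varphi)\lesssim\eps+\sqrt{xV_g(\varphi)} .
\]

Choose $f_0\in\N$ with $\|g-f_0\|_1\le\eps$. The criterion in \eqref{eq:est} is at most $C\eps$ at $f_0$, and hence at $\hat f$. By Lemma~\ref{lem:basic}(b), $xV_g(\varphi)\le xV_{f_0}(\varphi)+\eps^2$. Therefore
\begin{equation}\label{eq:allphi}
\Big|\int\varphi(\hat f-f_0)\Big|\le12\hat S(\varphi)+C\eps\lesssim\eps+\sqrt{xV_{f_0}(\varphi)}\qquad(\varphi\in\Phi).
\end{equation}

\paragraph*{The class $\Phi$ detects every design distance.}
Let $m=\hat f\vee f_0$ and $a=a_{\hat f,f_0}$. We have $a\le2[a]+2^{-J}$ and $2^{-J}\eps^{-1}\int m\le\frac12$. Apply Lemma~\ref{lem:dual} to $[a]$. It gives $\varphi_1\ge0$, a nondecreasing function of $[a]$, with $\|\varphi_1\|_m\le1$ and
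\[
\rho(\hat f,f_0)\le4\int\varphi_1am+\tfrac12 .
\]
Put $\varphi_2=[\eps\varphi_1]$. Then $\varphi_2\le\eps\varphi_1\le2\varphi_2+2^{-J}$, so $xV_{f_0}(\varphi_2)\le\eps^2$. The function $\sgn(\hat f-f_0)\varphi_2$ belongs to $\Phi$, and \eqref{eq:allphi} gives $\int\varphi_2am\lesssim\eps$. Hence $\rho(\hat f,f_0)\lesssim1$. Finally, $\rho(g,f_0)\le1$ by Proposition~\ref{prop:rho}(iii).\qed

\section{Proofs of the Minimax Rates}

\subsection{Proof of Corollary~\ref{cor:prop}}

By Theorem~\ref{thm:linear}, it suffices to compute $\omega(1)$. The indicator of the cube has norm at most $r(2u)\le\sqrt2r(u)$, so $\omega(1)\le\min\{u,\sqrt2r(u)\}$.

For the converse, take densities $q_1$ on the cube and $q_0$ off it. Let $f=uq_1+(1-u)q_0$ and $g=f-\delta(q_1-q_0)$, with $\delta=\frac12\min\{u,r(u)\}$. Lemma~\ref{lem:basic}(c) gives $\int|\varphi|q_j\le\|\varphi\|_{f\vee g}/r(u)$ for $j=0,1$. Hence $\rho(f,g)\le1$ and $\omega(1)\ge\delta$.

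For two designs, we now have $\min\{u,r_1(u)\}\lesssim Kr_2(u)$ on $(0,\frac12]$. At $u=\eps_1/2$ this yields $\eps_1\lesssim K\sqrt{\eps_2^2+\eps_1\eps_2}$, so $\eps_1\lesssim K^2\eps_2$. If $r_1(u)>u$, the bound $r_1(u)\le\eps_1+u/2$ implies $r_1(u)\le2\eps_1$. Thus $r_1\lesssim K^2r_2$ on $(0,\frac12]$. This extends to all $u$, because $r_1\le\sqrt2r_1(\frac12)$. Apply Proposition~\ref{prop:rho}(ii).\qed

\subsection{Proof of Corollary~\ref{cor:lorenz}}

\paragraph*{Upper bound.}
The proofs of Proposition~\ref{prop:rho}, Theorem~\ref{thm:test}(a) and the oracle inequality use $v$ only through $w\wedge M\le v\le M$. We may therefore define $V$, $r$ and $\rho$ with $v\equiv M$. Also replace $x$ by $x'=4D+k+x$. Then $\eps\le4\Lambda(D+k+x)$ and $r(1)^2\ge x'M\ge\eps/2$. Proposition~\ref{prop:rho}(iii) becomes
\[
\rho\le6H/\sqrt\eps,\qquad H^2\le\eps(\rho+\rho^2).
\]
Take the Hellinger net of radius $\delta=\sqrt\eps/6$. A $\rho$-ball of radius $R\ge2$ lies in a Hellinger ball of radius $8R\delta$, so it contains at most $(8R)^D\le R^{4D}$ net points. Theorem~\ref{thm:oracle} applies, and the last display converts its conclusion into the claim.

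\paragraph*{Lower bound.}
Every model with at most $2^D$ elements has Hellinger dimension at most $D$. Let $q_0$ and $q_{j,\pm}$ be densities with disjoint supports.

If $D\le k+x$, use the two densities $(1-\delta)q_0+\delta q_{1,\pm}$ with $\delta=\eps/600$. They satisfy $\rho\le1/300$ and $H^2=\delta$. Hence $\risk^2\ge\delta/4\gtrsim\Lambda(D+k+x)$.

If $D>k+x$, we use Assouad's argument. Let $L=\lfloor D\rfloor$, and let $\eta$ attain $\Lambda(L/2)$. For $\theta\in\{-,+\}^L$ put
\[
P_z^\theta=(1-\eta(z))q_0+\frac{\eta(z)}L\sum_{j=1}^Lq_{j,\theta_j}.
\]
The squared Hellinger distance between two of the marginals is $\Lambda(L/2)/L$ times the Hamming distance. The expected number of responses in the supports of $q_{j,\pm}$ is at most $\frac12$. With probability at least $\frac12$ there is none, and on this event the law of the data does not depend on $\theta_j$.

Under the uniform prior, every estimator of $\theta$ thus has expected Hamming error at least $L/4$. Its error is therefore at least $L/8$ with probability at least $\frac18>e^{-x}$. Projecting a density estimator onto the model at most doubles its Hellinger error. Hence $\risk^2\ge\Lambda(L/2)/32\gtrsim\Lambda(D+k+x)$.\qed

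\subsection{Proof of Corollary~\ref{cor:models}}

Constants may now depend on the model. In (a) and (b) we bound the $\rho$-dimension by a constant $D$ that does not depend on the design, $k$ or $x$. If $x<D$, we apply Theorem~\ref{thm:oracle} at level $D$. By Lemma~\ref{lem:basic}(d), this costs a constant factor in $\rho$.

\paragraph*{Part (a).}
Proposition~\ref{prop:rho}(iii) gives $\rho(f_\theta,f_{\theta'})\asymp\|\theta-\theta'\|/r(1)$. A volume argument bounds the dimension. Since $r(1)\le\sqrt2$, we have $\omega(R)\asymp r(1)$ for each fixed $R$.

\paragraph*{Part (b).}
Let $I$ be the integral in the statement, and note that $I\gtrsim1$. Let $\rho=\rho(f_0,f_\delta)$ for $0<\delta\le1$. We claim that
\begin{equation}\label{eq:gamma}
\rho\lesssim\delta\sqrt I\lesssim\rho+\rho^2 .
\end{equation}
Given \eqref{eq:gamma}, a grid of spacing $cI^{-1/2}$ is a net with at most $CR^2$ points in each ball of radius $R\ge2$. Also $\omega(R)\asymp I^{-1/2}$ for each fixed $R$, and the result follows.

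For $y\ge2\delta$ we have $a(y)\le|\log(f_0(y)/f_\delta(y))|\lesssim\delta(1+1/y)$. For $0<y<2\delta$ the same bound follows from $a\le1$. The mass of $(0,y]$ under $f_0\vee f_\delta$ is at most $2F_0(y)\lesssim y^\alpha$, where $F_0$ is the distribution function. Hence $a^*(u)\lesssim\delta u^{-1/\alpha}$, and $Q\lesssim\delta^2I$.

Conversely, for $u\le1$ choose $y$ with $2F_0(y)=u$, so that $y^\alpha\asymp u$. Then
\[
A(u)\ge F_0(y)-F_0(y-\delta)\gtrsim\min\{u,\delta u^{1-1/\alpha}\}.
\]
Integration by parts shows that $Q$ is monotone in $A$. With $u_0=\delta^\alpha$, it follows that
\[
\rho^2\gtrsim\frac{u_0^2}{\eps^2+\eps u_0}+\delta^2\int_{u_0}^1\frac{u^{1-2/\alpha}}{r(u)^2}\dx u .
\]
The first term gives $u_0/\eps\lesssim\rho+\rho^2$. The part of $\delta^2I$ that comes from $(0,u_0)$ is at most $Cu_0^2/\eps^2$. This proves \eqref{eq:gamma}.

\paragraph*{Part (c).}
Since $r(u)/u$ is decreasing, $h$ is well defined, and $h^{\beta+d}\le r(h^d)\le\sqrt2h^{\beta+d}$. Let $K$ be a bounded kernel of order at least $\beta$, supported in $[-\frac12,\frac12]^d$. The function $\varphi=K(\cdot/h)$ has $\|\varphi\|_{f\vee g}\le\|K\|_\infty r(2h^d)$. So $\rho(f,g)\le1$ implies
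\[
|f(0)-g(0)|\lesssim h^\beta+h^{-d}r(h^d)\lesssim h^\beta .
\]
For the converse, take $f\equiv1$ and $g=1+ch^\beta K_0(\cdot/h)$. Here $K_0$ is smooth and supported in the cube, with $\int K_0=0$ and $K_0(0)=1$. Lemma~\ref{lem:basic}(c) with $u=h^d$ gives $\rho(f,g)\lesssim ch^{\beta+d}/r(h^d)$. For small $c$ we have $g\in\F$ and $\rho(f,g)\le1$. Apply Theorem~\ref{thm:linear}.

\paragraph*{Part (d).}
Let $\varphi$ be the identity clipped at $\pm L$, where $L=\eps^{-1/2}$. For $f,g\in\F$ we have $\int|y-\varphi|f\le1/L$ and $\|\varphi\|_{f\vee g}^2\le\eps^2L^2+2\eps=3\eps$. Hence $\omega(1)\le4\sqrt\eps$.

Conversely, let $f$ be uniform on $(-\frac12,0)$, and let $g$ be the mixture of $f$ with the uniform density on $(L/2,L)$, the latter having weight $\eps/2$. Then $f,g\in\F$ and $\rho(f,g)\le\|f-g\|_1/\eps=1$. Their means differ by at least $\sqrt\eps/4$. Apply Theorem~\ref{thm:linear}.\qed

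\end{appendices}

\end{document}
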